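# Data Extraction via Noisy Histogram Queries: A Gaussian Law for Every Query Matrix

Claude

*Autonomous unpublished manuscript*

*Abstract*—A curator holds $n$ binary items and answers $T$ histogram queries, each with additive error at most $\delta$. We show that, for every query matrix, the largest fraction of data sets sharing one response is governed by the Gaussian measure of a polytope. Central limit theorems compare such quantities up to a polynomially small additive error. Our comparison preserves their exponents down to $e^{-o(n)}$, while changing $\delta$ by only $o(\sqrt{n\log T})$. Two fundamental limits follow. First, we locate the critical noise level of an arbitrary query matrix on uniformly random data. Above it the queries can be answered with differential privacy, and below it every curator leaks. Second, we determine the number of queries needed for extraction with tolerance $k$, at every noise level, to within polylogarithmic factors of its value. It is $n+k/p$, where $p$ is the probability that a sum of $k+1$ random signs exceeds $4\delta$ in magnitude. The comparison also gives an approximate Gaussian correlation inequality on the Boolean cube, and the sharp constant in Spencer's discrepancy theorem for tall matrices.

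## I. Introduction

In a histogram query, an analyst names a subset of the items in a data set, and a curator reports how many of them fall in each category. Dinur and Nissim [2] showed that sufficiently accurate reports reveal most of the data, so the curator must perturb them. The analyst then wants to know how many queries overcome a given perturbation. The curator wants to know how much perturbation a given list of queries requires.

Chen and Wang [1] studied the first question through $T_n^*(k,\delta)$, the least number of queries that determine $n$ items up to Hamming distance $k$ under noise of magnitude $\delta$. Roughly, they proved that $T_n^*=\Theta(n/\log n)$ for $\delta\lesssim\sqrt k$, and that $T_n^*$ is superpolynomial for $\delta\ge k^{1/2+\epsilon}$. Their converse adds up the fractions of pairs of data sets separated by the individual queries. It says nothing once this sum exceeds one. Beyond that point the confusable pairs can be exponentially rare, and their number depends on how the queries interact.

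We control this interaction for an arbitrary query matrix, by showing that the binary data can be replaced with Gaussian data. The contributions are as follows.

1) For a symmetric polytope defined by $m$ linear forms with coefficients in $[-1,1]$, the Boolean and Gaussian measures have the same exponent down to $e^{-o(n)}$, provided the thresholds may move by $o(\sqrt{n\log m})$. This range cannot be extended.

2) The noise needed to protect random data against a given matrix $\mathbf Q$ is a lower quantile of $\frac12\|\mathbf Q\boldsymbol g\|_\infty$, with $\boldsymbol g$ Gaussian. The error is additive, and no constant factor is lost.

3) $T_n^*$ is determined, up to polylogarithmic factors, for all $k\le n/2$ and all $\delta$. For $k=n^\alpha$ and $\delta^2=ck\ln n$, it equals $n^{\max\{1,\alpha+8c\}+o(1)}$.

The proof exchanges Gaussian coordinates for signs one at a time, inside a smooth weight $e^{-\Phi}$. To detect rare events $\Phi$ must be steep, and the usual Lindeberg estimate then fails. We use log-concavity to show that the slope of $\Phi$ has small *fluctuations* under the weighted measure, whatever its size. A second obstacle is that a Gaussian coordinate can acquire a mean that no sign can imitate. We remove it by running the induction on a free energy with constrained means.

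*Related Works:* Li and Wang [3] refined [1] in the regime $\delta\lesssim\sqrt k$. Nikolov, Talwar and Zhang [4] approximate the optimal differentially private error of a given query matrix within polylogarithmic factors, for worst-case data. Our sharper answer concerns accuracy on random data. Our curator, like their projection mechanism, solves a convex program.

The Lindeberg method with a soft maximum is standard, and we take it from the central limit theory for polytopes [5], [6]. Those theorems have additive error $n^{-O(1)}$, which exceeds the probabilities considered here. The use of Gaussian measure and Šidák's inequality to find sign vectors is due to Gluskin and Giannopoulos [7], [8]. It produces partial colorings, and recovers Spencer's theorem [9] up to a constant factor. In our problem, a constant factor in $\delta$ changes the exponent of $T_n^*$. To our knowledge, a comparison without this loss is new.

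*Notations:* The vector $\boldsymbol\xi$ is uniform on $\{\pm1\}^n$, with law $\mu$. The vector $\boldsymbol g$ is standard Gaussian, with law $\gamma$. We write $S_N$ for a sum of $N$ independent uniform signs, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$ for a scalar random variable $Z$. Information is measured in nats. Unspecified constants are absolute.

## II. Problem Formulation

### A. Data Set, Queries, and Responses

The data set is $\boldsymbol x\in\{0,1\}^n$; larger alphabets appear in Section VII. The rows of $\mathbf Q\in\{0,1\}^{T\times n}$ are the queried subsets. A response $\boldsymbol y$ is *consistent* with $\boldsymbol x$ if $\|\boldsymbol y-\mathbf Q\boldsymbol x\|_\infty\le\delta$.

*Definition 2.1 (Query Polytope):* For $\boldsymbol a_1,\dots,\boldsymbol a_m\in[-1,1]^n$, $\boldsymbol y\in\mathbb R^m$ and $t_1,\dots,t_m\ge0$, let
$$K_{\boldsymbol y}=\{\boldsymbol v\in\mathbb R^n:\ |\boldsymbol a_j\cdot\boldsymbol v-y_j|\le t_j\ \text{ for all } j\}.$$
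We write $K=K_{\boldsymbol 0}$. Replacing every $t_j$ by $t_j+s$ gives $K_{\boldsymbol y}^{s}$ and $K^s$.

*Definition 2.2 (Gaussian Noise Level):* For $h>0$,
$$\delta_{\mathbf Q}(h)=\min\{\delta\ge0:\ \mathbb P(\|\mathbf Q\boldsymbol g\|_\infty\le2\delta)\ge e^{-hn}\}.$$

### B. Criteria of Extraction and Privacy

*Definition 2.3 (Optimal Query Complexity [1]):* $T_n^*(k,\delta)$ is the least number of rows of a matrix $\mathbf Q$ such that, for all data sets $\boldsymbol x,\tilde{\boldsymbol x}$,
$$\|\boldsymbol x-\tilde{\boldsymbol x}\|_1>k\ \Longrightarrow\ \|\mathbf Q\boldsymbol x-\mathbf Q\tilde{\boldsymbol x}\|_\infty>2\delta.\tag{1}$$
Since counts are integers, we may assume here that $2\delta$ is an integer.

*Definition 2.4 (Accuracy and Privacy):* A curator is a randomized map from data sets to responses. Let $\boldsymbol Y$ be its response to a uniformly random data set $\boldsymbol X$. It is *$\delta$-accurate with probability $\pi$* if $\mathbb P(\|\boldsymbol Y-\mathbf Q\boldsymbol X\|_\infty\le\delta)\ge\pi$. It is *$\rho$-private* if, for every two data sets differing in one item and every $\alpha>1$, the order-$\alpha$ Rényi divergence between the responses is at most $\rho\alpha$.

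This is zero-concentrated differential privacy [10]. Suppose that changing one item moves a statistic $\boldsymbol u$ by at most $\Delta$ in Euclidean norm. Then every function of $\boldsymbol u+\theta\boldsymbol g$ is $\Delta^2/(2\theta^2)$-private [10].

### C. Standard Facts

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa; see [11]).
- **(F2)** If a law has density proportional to $e^{-\Psi}$ with respect to $\gamma$, with $\Psi$ convex, then each coordinate has variance at most $1$ [11].
- **(F3)** For a centered Gaussian vector $\boldsymbol Z$ and a symmetric convex set $B$, $\mathbb P(\boldsymbol Z\in B+\boldsymbol y)\le\mathbb P(\boldsymbol Z\in B)$ [12].
- **(F4)** For closed symmetric convex sets, $\gamma(B\cap B')\ge\gamma(B)\gamma(B')$ [14]. The case of slabs is Šidák's inequality [13].
- **(F5)** For closed convex $B$, $\mathbb E\exp(\operatorname{dist}(\boldsymbol\xi,B)^2/16)\le1/\mu(B)$, where the distance is Euclidean [15].
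- **(F6)** $\mathbb P(|S_N|>\lambda\sqrt N)=\Theta(\mathbb P(|g_1|>\lambda))$, uniformly for $0\le\lambda\le N^{1/6}$ (Cramér; see [16, Ch. XVI]).

## III. Main Results

### A. Gaussian Comparison

**Theorem 3.1:** (Gaussian Law) There is a constant $C$ with the following property. Let $\ell\ge\ln(2m+1)$, $0<\epsilon\le1$ and $H\ge C\ell/\epsilon$, and put
$$s=C\epsilon^{-3/4}\,(H/n)^{1/4}\sqrt{n\ell}.\tag{2}$$
Then, for every query polytope:

1) If $\mu(K_{\boldsymbol y})\ge e^{-H}$, then $\gamma(K^s)\ge e^{-\epsilon H}\mu(K_{\boldsymbol y})$.

2) If $\gamma(K)\ge e^{-H}$, then $\mu(K^s)\ge e^{-\epsilon H}\gamma(K)$.

*Proof.* See Section IV. ■

No independence, rank or spectral condition is imposed on the vectors $\boldsymbol a_j$. The next two corollaries are proved in Appendix B.

**Corollary 3.1:** (Correlation Inequality on the Cube) Let $K,L$ be centered query polytopes with $m$ constraints in total, and let $\ell,\epsilon,H,s$ be as above. If $\mu(K)\mu(L)\ge e^{-H}$, then
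$$\mu(K^{3s}\cap L^{3s})\ge e^{-5\epsilon H}\mu(K)\mu(L).$$

Some enlargement is necessary, as the sets $\{v_1=v_2\}$ and $\{v_1=-v_2\}$ show.

**Corollary 3.2:** (Sharp Discrepancy Bound) For large $n$ and $n\le m\le\exp(n^{1/6})$,
$$\max_{\mathbf A\in[-1,1]^{m\times n}}\ \min_{\boldsymbol z\in\{\pm1\}^n}\|\mathbf A\boldsymbol z\|_\infty^2=2n\ln\frac mn+O(n\ln\ln m).$$

*Remark 3.1:* For fixed $\epsilon$ and $H=o(n)$, we have $s=o(\sqrt{n\ell})$. No such statement holds for $H=\Theta(n)$. Corollary 3.2 gives a matrix with $n^2$ rows and discrepancy $(1+o(1))t$, where $t=\sqrt{2n\ln n}$. By (F4), the body $\{\|\mathbf A\boldsymbol v\|_\infty\le t\}$ has Gaussian measure $e^{-o(n)}$. After scaling by a constant $1-h$, its measure is at least $(1-h)^ne^{-o(n)}$. Yet its thresholds must then grow by $(h-o(1))t$ before it contains any sign vector.

### B. Critical Noise Level of a Query Matrix

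**Theorem 3.2:** (Critical Noise Level) There is a constant $C'$ with the following property. Let $\mathbf Q\in\{0,1\}^{T\times n}$ be arbitrary. Let $\ell=\ln(2T+n)$, $C'\ell/n\le h\le1$ and $w=C'h^{1/8}\sqrt{n\ell}$.

1) If $\delta\ge\delta_{\mathbf Q}(h)+w$, then some $h^{1/4}$-private curator is $\delta$-accurate with probability $1-2/n$.

2) If $\delta\le\delta_{\mathbf Q}(h)-w$, then every curator that is $\delta$-accurate with probability $1/2$ has $I(\boldsymbol X;\boldsymbol Y)\ge hn/5$. An analyst who knows all other items then guesses a randomly chosen item with probability at least $\frac12+\frac h{10}$.

*Proof.* See Section V. ■

*Remark 3.2:* Take any sequence of matrices with $\ln T=o(n)$, and allow changes of $o(\sqrt{n\ell})$ in $\delta$. Then the following are equivalent:

- Some $o(1)$-private curator is $\delta$-accurate with probability $1-o(1)$.
- Some curator with $I(\boldsymbol X;\boldsymbol Y)=o(n)$ is $\delta$-accurate with probability $1/2$.
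- $\mathbb P(\|\mathbf Q\boldsymbol g\|_\infty\le2\delta)=e^{-o(n)}$.

The first implies the second because $\rho$-privacy bounds each term of the sum in (11) below by $\rho$. The other implications follow from Theorem 3.2, with $h\to0$ slowly. At this precision, differential privacy requires no more noise than sublinear leakage does.

### C. Fundamental Limit of Query Complexity

**Theorem 3.3:** (Query Complexity at Every Noise Level) Let $1\le k\le n/2$, and let $2\delta\ge0$ be an integer. If $k<4\delta$, then $T_n^*(k,\delta)=\infty$. Otherwise put
$$p=\mathbb P(|S_{k+1}|>4\delta),\qquad\tau=n+\frac kp.$$
Then
$$\Omega\!\left(\frac{\tau}{\ln^8\tau}\right)\le T_n^*(k,\delta)\le O(\tau\ln^2\tau).$$

*Proof.* See Section VI. ■

*Remark 3.3:* Let $k=n^\alpha$ and $\delta^2=ck\ln n$, with $0<\alpha<1$ and $c>0$ fixed. By (F6),
$$T_n^*=n^{\max\{1,\ \alpha+8c\}}(\ln n)^{O(1)}.$$
The combinatorial bound of [1] is at most $n^{8c+o(1)}$ here. The complexity therefore remains nearly linear beyond $\delta\approx\sqrt k$, until $\delta^2=\frac18k\ln(n/k)$.

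## IV. Comparison via Log-Concavity

Call $\Psi:\mathbb R^n\to\mathbb R$ *$\kappa$-flat* if it is convex and $C^4$, and for every $i$,
$$\partial_i^2\Psi\le\kappa,\qquad|\partial_i^3\Psi|\le2\kappa^{3/2},\qquad|\partial_i^4\Psi|\le4\kappa^2.$$
The first derivatives are unrestricted, and fixing coordinates preserves flatness. A flat function has a bounded Hessian and an affine lower bound. This justifies the differentiations and integrations by parts below.

**Theorem 4.1:** There are constants $\kappa_0,C_0>0$ such that the following holds. Let $\Phi$ be $\kappa$-flat with $0<\kappa\le\kappa_0$, and let $q=1+32\sqrt\kappa$. Then
$$\ln\mathbb Ee^{-\Phi(\boldsymbol\xi)}\le\ln\mathbb Ee^{-\Phi(\boldsymbol g)}+C_0n\kappa^2.\tag{3}$$
If $\Phi$ is even, then also
$$\ln\|e^{-\Phi(\boldsymbol\xi)}\|_q\ge\ln\mathbb Ee^{-\Phi(\boldsymbol g)}-C_0n\kappa^2.\tag{4}$$

The example $\Phi(\boldsymbol v)=\kappa\|\boldsymbol v\|_2^2/2$ shows that the error in (4) has the right order. Throughout, $\kappa_0$ is small enough that $q\le2$.

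We first treat a single coordinate.

**Lemma 4.1:** Let $\Psi$ be $\kappa$-flat with $\kappa\le\kappa_0$. Put $f(u)=\mathbb Ee^{-\Psi(u,g_2,\dots,g_n)}$ and $b=(\ln f)'(0)$. Let the subscript $u$ refer to the law with density $e^{-\Psi(u,\cdot)}/f(u)$ with respect to $\gamma$. Then:

1) $-\kappa\le(\ln f)''(u)\le0$ and $\operatorname{Var}_u(\partial_1\Psi)\le\kappa$ for all $u$.

2) $\ln\mathbb Ef(\xi_1)\le\ln\mathbb Ef(g_1)+C_0\kappa^2$.

3) If $|b|\le\kappa^{1/4}$, then $\ln\|f(\xi_1)\|_q\ge\ln\mathbb Ef(g_1)-C_0\kappa^2$.

The proof is in Appendix A. To obtain (3), apply part 2 to coordinate $i$, with $\xi_1,\dots,\xi_{i-1}$ fixed and the later coordinates Gaussian. Exponentiate, average over the fixed signs, and chain the resulting $n$ inequalities.

### A. Proof of (4)

Part 3 of the lemma cannot be iterated directly, since fixing signs may make $b$ large. Put $r=\kappa^{1/4}$. Call a law $\nu$ *admissible* if $\mathrm{KL}(\nu\|\gamma)<\infty$ and all its coordinate means lie in $[-r,r]$. Define
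$$J_\Psi(\nu)=\mathbb E_\nu\Psi+\mathrm{KL}(\nu\|\gamma),\qquad U(\Psi)=\inf_{\nu\text{ admissible}}J_\Psi(\nu).$$

We first identify the minimizer. For $\boldsymbol\theta\in\mathbb R^n$, let $\nu_{\boldsymbol\theta}$ have density $e^{-\Psi(\boldsymbol v)+\boldsymbol\theta\cdot\boldsymbol v}/Z_{\boldsymbol\theta}$ with respect to $\gamma$. Then
$$J_\Psi(\nu)=\mathrm{KL}(\nu\|\nu_{\boldsymbol\theta})-\ln Z_{\boldsymbol\theta}+\boldsymbol\theta\cdot\mathbb E_\nu\boldsymbol v.\tag{5}$$
Choose $\boldsymbol\theta$ to minimize the coercive function $\ln Z_{\boldsymbol\theta}+r\|\boldsymbol\theta\|_1$, and let $\boldsymbol V\sim\nu_{\boldsymbol\theta}$ have mean $\bar{\boldsymbol v}$. The optimality conditions give $|\bar v_i|\le r$, with $\bar v_i=-r\operatorname{sign}\theta_i$ whenever $\theta_i\ne0$. By (5), every admissible $\nu$ satisfies
$$J_\Psi(\nu)\ge-\ln Z_{\boldsymbol\theta}-r\|\boldsymbol\theta\|_1=J_\Psi(\nu_{\boldsymbol\theta}).$$
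Hence $\nu_{\boldsymbol\theta}$ attains $U(\Psi)$.

**Claim 4.1:** Let $\Psi$ be $\kappa$-flat, not necessarily even. There is a coordinate $i$ such that the restrictions $\Psi_{\pm1}$ to $v_i=\pm1$ satisfy
$$\ln\|e^{-U(\Psi_{\xi_i})}\|_q\ge-U(\Psi)-C_0\kappa^2.$$

*Proof.* We distinguish two cases.

*Case 1: $|\bar v_i|<r/2$ for all $i$.* Then $\boldsymbol\theta=\boldsymbol0$, so $U(\Psi)=-\ln\mathbb Ef(g_1)$ in the notation of Lemma 4.1. We take $i=1$.

By (F2), $\mathbb E|V_1|\le2$. Integration by parts gives $\bar v_1=\mathbb E(\ln f)'(V_1)$. Part 1 of the lemma therefore yields $|b|\le r/2+2\kappa\le r$.

For $j\ne1$, let $M_j(u)=\mathbb E[V_j\mid V_1=u]$. By (F2) and part 1,
$$|M_j'(u)|=|\operatorname{Cov}_u(V_j,\partial_1\Psi)|\le\sqrt\kappa.$$
Since $\mathbb EM_j(V_1)=\bar v_j$, we get $|M_j(\pm1)|\le r/2+3\sqrt\kappa\le r$. The conditional laws given $V_1=\pm1$ are thus admissible, and $U(\Psi_{\pm1})\le-\ln f(\pm1)$. Part 3 of the lemma proves the claim.

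*Case 2: $a=\bar v_i$ satisfies $r/2\le|a|\le r$ for some $i$.* Let $\boldsymbol V'$ consist of the other coordinates. Its law $\nu'$ is admissible. A law on $\mathbb R$ with mean $c$ has divergence at least $c^2/2$ from the standard Gaussian. The chain rule and Jensen's inequality therefore give
$$\mathrm{KL}(\nu'\|\gamma)\le\mathrm{KL}(\nu_{\boldsymbol\theta}\|\gamma)-a^2/2.\tag{6}$$

Integration by parts gives $\mathbb E[(V_i-\theta_i+\partial_i\Psi(\boldsymbol V))(V_i-a)]=1$. Hence, by (F2),
$$\mathbb E[\partial_i\Psi(\boldsymbol V)(V_i-a)]=1-\operatorname{Var}V_i\ge0.$$
Let $\zeta\in\{\pm1\}$ have mean $a$ and be independent of $\boldsymbol V$. Taylor's theorem gives
$$\mathbb E\Psi_\zeta(\boldsymbol V')\le\mathbb E\Big[\Psi(\boldsymbol V)+\partial_i\Psi(\boldsymbol V)(\zeta-V_i)+\frac\kappa2(\zeta-V_i)^2\Big]\le\mathbb E\Psi(\boldsymbol V)+\kappa.\tag{7}$$
Using $\nu'$ for both restrictions, we conclude from (6) and (7) that $\mathbb EU(\Psi_\zeta)\le U(\Psi)+\kappa-a^2/2$.

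The divergence of $\zeta$ from a uniform sign is $\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)}\le\frac{a^2}2+\frac{a^4}4$. By the Gibbs variational inequality,
$$\begin{aligned}\ln\|e^{-U(\Psi_{\xi_i})}\|_q&\ge-\mathbb EU(\Psi_\zeta)-\frac1q\Big(\frac{a^2}2+\frac{a^4}4\Big)\\&\ge-U(\Psi)-\kappa+a^2\Big(\frac{q-1}{2q}-\frac{a^2}4\Big).\end{aligned}$$
The last bracket is at least $7\sqrt\kappa$, and $a^2\ge\sqrt\kappa/4$. The right side is therefore at least $-U(\Psi)$. ■

In dimension zero, $U(\Psi)=\Psi$. Induction on the dimension, using Claim 4.1, gives
$$\ln\|e^{-\Psi(\boldsymbol\xi)}\|_q\ge-U(\Psi)-C_0n\kappa^2$$
for every $\kappa$-flat $\Psi$. For even $\Phi$, the law $\nu_{\boldsymbol0}$ has mean zero, so $U(\Phi)=-\ln\mathbb Ee^{-\Phi(\boldsymbol g)}$. This proves (4). ■

### B. Smoothing a Polytope

Given a query polytope and a parameter $D\ge\ell$, set
$$\kappa=\sqrt{D/n},\qquad\beta=\sqrt{\kappa\ell/D},\qquad\Lambda=D\beta/\ell=D^{3/4}n^{-1/4}\ell^{-1/2},$$
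and define
$$\Phi(\boldsymbol v)=\frac D\ell\ln\Big(1+\sum_{j=1}^m\sum_{\pm}e^{\beta(\pm(\boldsymbol a_j\cdot\boldsymbol v-y_j)-t_j)}\Big).\tag{8}$$
This function is convex, and it is even when $\boldsymbol y=\boldsymbol0$.

Its derivative of order $d$ in one coordinate is $(D/\ell)\beta^d$ times the $d$-th cumulant of a $[-1,1]$-valued random variable. For $d=2,3,4$, these cumulants are at most $1,2,4$ in magnitude. Since $(D/\ell)\beta^2=\kappa$ and $\beta\le\sqrt\kappa$, the function $\Phi$ is $\kappa$-flat.

Let $\operatorname{ex}(\boldsymbol v)=\max_j(|\boldsymbol a_j\cdot\boldsymbol v-y_j|-t_j)_+$ be the largest violation of a constraint. Since $\ell\ge\ln(2m+1)$,
$$\Lambda\operatorname{ex}(\boldsymbol v)\le\Phi(\boldsymbol v)\le\Lambda\operatorname{ex}(\boldsymbol v)+D.\tag{9}$$

### C. Proof of Theorem 3.1

If $s\ge2\sqrt{n\ell}$, a union bound shows that $\mu(K^s)$ and $\gamma(K^s)$ are at least $1-2me^{-2\ell}\ge1/2$. Both assertions then hold.

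Assume $s<2\sqrt{n\ell}$, that is, $H<16\epsilon^3n/C^4$. Use (8) with $D=\epsilon H/(8(C_0+1))$. Then $\sqrt\kappa\le2\epsilon/C$. For $C$ large enough,
$$D\ge\ell,\qquad\kappa\le\kappa_0,\qquad q-1\le\epsilon/4,\qquad\Lambda s\ge3H.$$

For part 1, (9) and (3) give
$$\gamma(K_{\boldsymbol y}^s)+e^{-3H}\ge\mathbb Ee^{-\Phi(\boldsymbol g)}\ge e^{-(C_0+1)D}\mu(K_{\boldsymbol y})\ge e^{-\epsilon H/2}\mu(K_{\boldsymbol y}).$$
Moreover, $\gamma(K^s)\ge\gamma(K_{\boldsymbol y}^s)$ by (F3).

For part 2, take $\boldsymbol y=\boldsymbol0$. Then (9) and (4) give
$$\mu(K^s)+e^{-3H}\ge\mathbb Ee^{-q\Phi(\boldsymbol\xi)}\ge\big(e^{-(C_0+1)D}\gamma(K)\big)^q\ge e^{-\epsilon H/2}\gamma(K).$$

In each case the probability $P$ on the right is at least $e^{-H}$. As $\epsilon H\ge2$, we have $e^{-\epsilon H/2}P-e^{-3H}\ge e^{-\epsilon H}P$. ■

## V. Proof of the Critical Noise Level

Write $\boldsymbol\xi=2\boldsymbol X-\boldsymbol1$. An error $\delta$ in $\mathbf Q\boldsymbol X$ corresponds to an error $2\delta$ in $\mathbf Q\boldsymbol\xi$. Let $s=Ch^{1/4}\sqrt{n\ell}$.

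### A. Achievability

Let $B=\{\boldsymbol v:\|\mathbf Q\boldsymbol v\|_\infty\le2\delta_{\mathbf Q}(h)+s\}$. Part 2 of Theorem 3.1, with $H=hn$ and $\epsilon=1$, gives $\mu(B)\ge e^{-2hn}$.

Let $\Phi$ be the function (8) for $B$, with $D=hn$ and hence $\kappa=\sqrt h$. The curator computes
$$\boldsymbol v=\arg\min_{\boldsymbol v'}\Big\{\Phi(\boldsymbol v')+\tfrac12\|\boldsymbol\xi-\boldsymbol v'\|_2^2\Big\},\qquad\boldsymbol u=\boldsymbol\xi-\boldsymbol v,\tag{10}$$
and releases
$$\boldsymbol Y=\tfrac12\mathbf Q\big(\boldsymbol1+\boldsymbol u+2h^{1/8}\boldsymbol g\big).$$

*Privacy.* Equation (10) defines $\boldsymbol u$ for every real vector $\boldsymbol\xi$, and $\boldsymbol u=\nabla\Phi(\boldsymbol v)$. With $\mathbf M=\nabla^2\Phi(\boldsymbol v)\succeq0$, the Jacobian of $\boldsymbol u$ is $\mathbf M(\mathbf I+\mathbf M)^{-1}$. Its square is at most $\mathbf M$ in the semidefinite order, so each of its columns has norm at most $\sqrt\kappa$. Changing one item therefore moves $\boldsymbol u$ by at most $2h^{1/4}$. Hence the curator is $\frac12h^{1/4}$-private.

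*Accuracy.* By (F5), $\operatorname{dist}(\boldsymbol\xi,B)^2\le48hn$ except with probability $e^{-hn}\le1/n$. On this event, compare $\boldsymbol v$ in (10) with the point of $B$ nearest to $\boldsymbol\xi$. By (9),
$$\operatorname{ex}(\boldsymbol v)\le(D+24hn)/\Lambda=25h^{1/4}\sqrt{n\ell}.$$
Also, $\|\mathbf Q\boldsymbol g\|_\infty\le2\sqrt{n\ell}$ except with probability $2Te^{-2\ell}\le1/n$. When both events hold,
$$\|\boldsymbol Y-\mathbf Q\boldsymbol X\|_\infty\le\tfrac12\|\mathbf Q\boldsymbol v\|_\infty+h^{1/8}\|\mathbf Q\boldsymbol g\|_\infty\le\delta_{\mathbf Q}(h)+w.$$

### B. Converse

Suppose some response is consistent with at least a fraction $e^{-hn/2}$ of the data sets. Part 1 of Theorem 3.1, with $H=hn/2$ and $\epsilon=1$, gives $\mathbb P(\|\mathbf Q\boldsymbol g\|_\infty\le2\delta+s)\ge e^{-hn}$. Then $\delta\ge\delta_{\mathbf Q}(h)-s/2$, contrary to the hypothesis.

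Every response is thus consistent with fewer than $2^ne^{-hn/2}$ data sets. Conditioning on whether the curator is accurate gives
$$I(\boldsymbol X;\boldsymbol Y)\ge\tfrac12\cdot\tfrac{hn}2-\ln2\ge\tfrac{hn}5.$$
Since the items are independent,
$$I(\boldsymbol X;\boldsymbol Y)\le\sum_{i=1}^nI(X_i;\boldsymbol Y,\boldsymbol X_{-i}).\tag{11}$$
Let $(1+a_i)/2$ be the success probability of the best guess of $X_i$ from $(\boldsymbol Y,\boldsymbol X_{-i})$. By concavity of the binary entropy, the $i$-th term in (11) is at most $a_i\ln2$. The average of the $a_i$ is therefore at least $h/5$. ■

## VI. Proof of the Query Complexity Bounds

Put $N=k+1$. Criterion (1) asks that $\|\mathbf Q\boldsymbol z\|_\infty>2\delta$ for every $\boldsymbol z\in\{0,\pm1\}^n$ of weight at least $N$. If $N\le4\delta$, a vector of weight $N$ with at most $2\delta$ entries of each sign violates this for every $\mathbf Q$.

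From now on $k\ge4\delta$. Let $\ell=\ln(2\tau+3)$ and $\lambda=4\delta/\sqrt N$. Hoeffding's inequality gives
$$\lambda^2\le2\ln(2/p)\le2\ell.\tag{12}$$

### A. Achievability via Random Queries

As in [1], we query at random. Draw $J$ independent uniform sign vectors $\boldsymbol\sigma$, and query the positive and the negative set of each. If $|\boldsymbol\sigma\cdot\boldsymbol z|>4\delta$, one of these two queries separates $\boldsymbol z$.

For weight at least $N$, this has probability at least $p/2$, by symmetry of the additional terms. For weight at least $64\delta^2$, it has probability at least $3/16$, by the Paley–Zygmund inequality. So (1) fails with probability at most
$$(2n+1)^{64\delta^2}e^{-Jp/2}+3^ne^{-3J/16}.$$
By (12), $64\delta^2\le8N\ell$. The bound is thus below one for some $J=O(\tau\ell^2)$.

### B. Converse

Let $\mathbf Q$ satisfy (1) with $T\le\tau$ rows; for larger $T$ there is nothing to prove.

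Choose $\boldsymbol z\in\{0,\pm1\}^n\cap\ker\mathbf Q$ of largest weight. Its weight is at most $k$. By maximality, $\mathbf Q$ is injective on the data sets supported outside the support of $\boldsymbol z$. Hence $2^{n-k}\le(n+1)^T$, and $T=\Omega(n/\ln n)$.

This suffices unless $p$ is below a small constant, which we now assume. It remains to prove $T=\Omega(k/(p\ell^8))$. Restrict the queries $\boldsymbol q_j$ to any $N$ items and put $\boldsymbol\sigma_j=2\boldsymbol q_j-\boldsymbol1$, so that
$$2\,\boldsymbol q_j\cdot\boldsymbol z=\boldsymbol\sigma_j\cdot\boldsymbol z+\boldsymbol1\cdot\boldsymbol z.\tag{13}$$
We distinguish two regimes, with $C$ from Theorem 3.1.

*1) $N<C\ell^5$.* Here the union bound of [1] is enough. A uniform $\boldsymbol z\in\{\pm1\}^N$ has $|\boldsymbol1\cdot\boldsymbol z|\le1$ with probability $\Omega(N^{-1/2})$. Each such $\boldsymbol z$ has $|\boldsymbol q_j\cdot\boldsymbol z|\ge2\delta+1$ for some $j$, and then $|\boldsymbol\sigma_j\cdot\boldsymbol z|>4\delta$ by (13). Hence $Tp=\Omega(N^{-1/2})=\Omega(k/\ell^8)$.

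*2) $N\ge C\ell^5$.* Take $H=N/\ell^4$ and $\epsilon=1$. In dimension $N$, (2) becomes $s=C\sqrt{N/\ell}$. Let
$$K=\{\boldsymbol v\in\mathbb R^N:\ |\boldsymbol1\cdot\boldsymbol v|\le s,\ \ |\boldsymbol\sigma_j\cdot\boldsymbol v|\le4\delta-3s\ \text{ for all } j\}.$$
By (12), (F6) applies at $\lambda$. Since $p$ is small, $\lambda$ is large enough that $4\delta>3s$.

A Gaussian vector violates each query constraint with probability $p'=\mathbb P(|g_1|>\lambda-3C/\sqrt\ell)$. The Gaussian hazard rate on $[0,\lambda]$ is at most $\lambda+1=O(\sqrt\ell)$. Hence $p'=O(p)$, and in particular $p'\le1/2$.

The first constraint holds with probability $\Omega(\ell^{-1/2})\ge e^{-H/2}$. By (F4),
$$\gamma(K)\ge e^{-H/2-2p'T}.$$
If $T\le H/(4p')$, part 2 of Theorem 3.1 gives a sign vector $\boldsymbol z\in K^s$. By (13), it has $|\boldsymbol q_j\cdot\boldsymbol z|\le2\delta$ for all $j$, contradicting (1). Therefore $T>H/(4p')=\Omega(k/(p\ell^4))$. ■

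## VII. Extension

Suppose the items take $d\le n$ values, with $d$ even, and each entry of each histogram is perturbed by at most $\delta$. Let $k\le n/2$ and $k'=\lfloor2k/d\rfloor\ge1$. Then Theorem 3.3 holds with $k'$ in place of $k$.

For achievability, note that changing one item changes two of the $d$ indicator columns. Two data sets at distance greater than $k$ thus differ in more than $k'$ entries of some column, and the binary design separates them.

For the converse, take $d/2$ disjoint groups of $k'+1$ items, each using its own two letters. If there are too few queries, Section VI gives a confusable complementary pair on every group. Together these pairs differ in more than $k$ items. The bound $\Omega(n/\ln n)$ follows by restricting to two letters.

Two questions remain open here: the exact logarithmic factors in Theorem 3.3, and the analogue of Theorem 3.2 when accuracy is required on every data set.

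## Appendix A: Proof of Lemma 4.1

Differentiation gives
$$(\ln f)''(u)=\operatorname{Var}_u(\partial_1\Psi)-\mathbb E_u\partial_1^2\Psi.$$
The left side is nonpositive by (F1), and $0\le\partial_1^2\Psi\le\kappa$. This proves part 1.

Let $\boldsymbol W$ have the law with subscript $u=0$. The variable $Z=\partial_1\Psi(0,\boldsymbol W)+b$ has mean zero. Define
$$R(u)=\Psi(u,\boldsymbol W)-\Psi(0,\boldsymbol W)-u\,\partial_1\Psi(0,\boldsymbol W),$$
so that $0\le R(u)\le\kappa u^2/2$, and put
$$\phi(u)=e^{-bu}f(u)/f(0)=\mathbb Ee^{-uZ-R(u)}.$$
Log-concavity of $f$ gives $\phi\le1$. Together with Jensen's inequality, this yields
$$e^{-\kappa u^2/2}\le\phi(u)\le1,\qquad\mathbb Ee^{-uZ}\le e^{\kappa u^2/2}\qquad\text{for all } u.\tag{14}$$
In particular, $\mathbb EZ^8=O(\kappa^4)$.

For $j\le4$, flatness bounds the $j$-th derivative of $e^{-uZ-R(u)}$ in magnitude by a constant times
$$\big(|Z|+\kappa|u|+\sqrt\kappa\big)^je^{-uZ}.$$
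The Cauchy–Schwarz inequality and (14) then give $|\phi^{(j)}(u)|=O(\kappa^{j/2}e^{2\kappa u^2})$. Since $\phi(0)=1$ and $\phi'(0)=0$,
$$\phi(u)=1+c_2u^2+c_3u^3+O\big(\kappa^2u^4e^{2\kappa u^2}\big),\qquad c_2=O(\kappa),\quad c_3=O(\kappa^{3/2}).\tag{15}$$

Suppose first that $|b|\le2$. We have $\mathbb Ef(g_1)=f(0)e^{b^2/2}\,\mathbb E\phi(g_1+b)$. Using (15) and $\kappa^{3/2}|b|\le\kappa b^2+\kappa^2$,
$$\ln\mathbb Ef(g_1)=\ln f(0)+c_2+\frac{b^2}2+O(\kappa b^2+\kappa^2).$$
Also, $\ln f(\pm1)=\ln f(0)+c_2\pm(b+c_3)+O(\kappa^2)$. Therefore, uniformly for $1\le q'\le2$,
$$\ln\|f(\xi_1)\|_{q'}-\ln\mathbb Ef(g_1)=\frac{\ln\cosh(q'b)}{q'}-\frac{b^2}2+O(\kappa b^2+\kappa^2).\tag{16}$$

For $q'=1$, the right side of (16) is at most $-\Omega(b^4)+O(\kappa b^2+\kappa^2)\le O(\kappa^2)$. This proves part 2 when $|b|\le2$.

When $|b|>2$, we have $\ln\cosh b\le b^2/3$. For small $\kappa$, (14) gives
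$$\mathbb Ef(g_1)\ge\frac{f(0)}{\sqrt{1+\kappa}}\,e^{b^2/(2+2\kappa)}\ge f(0)\cosh b\ge\mathbb Ef(\xi_1),$$
which completes part 2.

For part 3, take $q'=q$ and use $\ln\cosh x\ge x^2/2-x^4/12$. The right side of (16) is at least
$$b^2\big(16\sqrt\kappa-b^2-O(\kappa)\big)-O(\kappa^2).$$
The bracket is positive when $b^2\le\sqrt\kappa$ and $\kappa$ is small. ■

## Appendix B: Proofs of the Corollaries

### A. Proof of Corollary 3.1

Apply part 1 of Theorem 3.1 to $K$ and to $L$, and then (F4):
$$\gamma(K^s\cap L^s)\ge e^{-2\epsilon H}\mu(K)\mu(L)\ge e^{-3H}.$$
Now apply part 2 to $K^s\cap L^s$, with $3H$ in place of $H$. This costs a factor $e^{-3\epsilon H}$ and a further enlargement by $3^{1/4}s\le2s$. ■

### B. Proof of Corollary 3.2

Let $\ell=\ln(2m+1)$. For the upper bound, take $H=n/\ell^4\ge C\ell$ and $\lambda^2=2\ln(4m/H)$. Each entry of $\mathbf A\boldsymbol g$ exceeds $\lambda\sqrt n$ in magnitude with probability at most $H/(2m)\le1/2$. By (F4),
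$$\mathbb P(\|\mathbf A\boldsymbol g\|_\infty\le\lambda\sqrt n)\ge e^{-H}.$$
Theorem 3.1 gives a sign vector with $\|\mathbf A\boldsymbol z\|_\infty\le\lambda\sqrt n+C\sqrt{n/\ell}$. The square of this bound is $2n\ln(m/n)+O(n\ln\ell)$.

For the lower bound, let $\lambda^2=2\ln(m/n)-4\ln\ell$, which we may assume is positive. Choose $\mathbf A$ with independent uniform signs. By (F6), for a fixed $\boldsymbol z$, each entry of $\mathbf A\boldsymbol z$ exceeds $\lambda\sqrt n$ in magnitude with probability at least $n/m$. The expected number of sign vectors with $\|\mathbf A\boldsymbol z\|_\infty\le\lambda\sqrt n$ is therefore at most $2^ne^{-n}<1$. ■
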